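# Finite-Sample Analysis of Chattering for ε-Greedy SARSA on a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** With linear function approximation and ε-greedy exploration, SARSA can chatter: its parameter settles where several actions are tied, while its policy never stops switching. Sutton asked in 1999 whether such solutions can be characterized. The best available answer is a differential inclusion, derived for samples drawn afresh from stationary distributions. We study the online algorithm, which follows a single trajectory. We show that the known inclusion remains valid for generic features away from the origin, that it is false in general, and how to enlarge it so that it always holds. For rewards with Gaussian noise, we then identify the exact dynamics along any attracting set of ties. We prove a local $O(\log^2t/t)$ bound on the squared distance to a stable chattering solution. The main tool is an auxiliary Markov chain in which the parameter is frozen but the action-value gaps, measured in step sizes, keep moving. These gaps act as a memory. As a result, SARSA can converge almost surely and yet earn far more, or far less, than every stationary policy that its features can represent.

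## 1 Introduction

SARSA [20] learns to control a Markov decision process (MDP) from one stream of experience. In its most common form it keeps a linear estimate of the action values and corrects it after every transition. It takes the action with the largest estimate, except that with probability ε it acts at random. Its policy is therefore a discontinuous function of its parameter.

The discontinuity has a well-known effect. The mean updates on the two sides of a tie may both point toward the tie, so that the greedy action changes forever. Gordon [8] and Bertsekas and Tsitsiklis [1] described this behavior, which is called chattering. Sutton [23] asked whether the chattering solution can be characterized, and what can be guaranteed about its quality.

Two lines of work approach the question. The first allows a single trajectory but replaces ε-greedy by a Lipschitz policy [13, 26, 27]. The second, due to Gopalan and Thoppe [7], keeps ε-greedy and shows that the iterates follow a differential inclusion. In that analysis each sample is drawn anew from the stationary distribution of an ε-greedy policy.

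Neither covers chattering of the online algorithm. A chattering policy switches every few steps, however small the step size is, so the state never equilibrates under any one policy. To our knowledge it has remained open whether the inclusion describes the online algorithm, which equation its chattering solutions satisfy, and how fast they are approached. This paper addresses these three questions.

### 1.1 Contributions

**Bias characterization for discontinuous policies.** Zou, Xu and Liang [27] control the bias of SARSA by comparing it with an auxiliary Markov chain whose parameter is frozen for a short time. Their comparison needs a Lipschitz policy. We freeze the parameter only inside the temporal difference, and add the rescaled gaps between tied actions to the state. With reward noise, the kernel of this larger chain is Lipschitz in the frozen parameter, although the policy is not.

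**Exact dynamics and finite-sample analysis.** The stationary law of the auxiliary chain defines a vector field $\bar g$ on any attracting set of ties, in any codimension. SARSA follows this field, and its limits there are zeros of $\bar g$ (Theorem 2). It approaches stable zeros with squared error $O(\log^2t/t)$, without projection (Theorem 3).

**Validity of the known inclusion.** We give an inclusion that holds on a single trajectory for all features. For generic features it agrees with that of [7] away from the origin (Theorem 1). When states share features, the inclusion of [7] can have a globally attracting equilibrium while SARSA converges almost surely to a different point (Theorem 5). That point depends on the variance of the rewards, so expected updates cannot determine it.

### 1.2 Related Work

**SARSA with smooth policies.** For a small Lipschitz constant, convergence was proved in [13, 17] and finite-sample bounds in [27]. For an arbitrary Lipschitz constant, [26] gives a rate of convergence to a region. Recent analyses of Q-learning with a changing behavior policy also smooth that policy [12, 14, 21].

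**SARSA with ε-greedy policies.** Fixed points need not exist [4, 16]. The iterates converge to a region when the policy is fixed within each episode [9]. The closest work is [7], which is asymptotic. Convergence to the worst representable policy was exhibited in [7, 25]. In our example SARSA does much worse than that policy.

**Stochastic approximation with controlled Markov noise.** The theories in [2, 6, 24] require the transition kernel to be continuous in the parameter. Our proof of Theorem 1 adapts the occupation-measure argument of [2].

**Averaging at a discontinuity.** Computing motion along a boundary from the stationary law of a fast transverse process is a classical idea in queueing theory [5, 10, 18]. Departures from Filippov's convexification, and their suppression by noise, are studied in [11]. We borrow this viewpoint. Our contribution is its quantitative version for a learning algorithm.

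**Memory under partial observation.** Nonstationary policies can outperform all memoryless ones [22], and ongoing value updates have been observed to help an agent in aliased states [3]. Theorem 5 shows that such an effect can persist after the parameter has converged.

## 2 Preliminaries

### 2.1 Markov Decision Process

The state set $\mathcal X$ and the action sets $\mathcal A(x)$ are finite. We write $o=(x,a)$ for a state-action pair, $\mathsf P(\cdot|o)$ for the transition law and $\gamma\in[0,1)$ for the discount factor. At time $t$ the pair is $O_t=(X_t,A_t)$ and the reward is $r(O_t)+\sigma W_t$. Here $\sigma\ge0$, and the $W_t$ are independent standard Gaussian variables.

**Assumption 1.** Under the uniformly random policy, the state chain is irreducible and aperiodic.

This assumption is in force throughout.

### 2.2 Linear Function Approximation and Greedy Rules

Action values are approximated by $\phi(o)^T\theta$, where $\theta\in\mathbb R^N$ and $\|\phi(o)\|\le1$. Let $T_\theta(x)$ be the set of maximizers of $a\mapsto\phi(x,a)^T\theta$.

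A *rule* $u$ assigns an action $u(x)$ to each state. The greedy rule $u_\theta$ picks the first element of $T_\theta(x)$ in a fixed order. For fixed $\varepsilon\in(0,1)$, a rule defines the policy
$$\pi_u(a|x)=(1-\varepsilon)\mathbf 1\{a=u(x)\}+\varepsilon/|\mathcal A(x)|.$$
We call $u(x)$ the *intended* action. The state kernel of $\pi_u$ is $\mathsf P_u$, and its stationary law on pairs is $\mu_u$.

## 3 Finite-Sample Analysis for ε-Greedy SARSA

### 3.1 The Algorithm and Two Differential Inclusions

Put $\Delta_\theta(o,o')=r(o)+\gamma\phi(o')^T\theta-\phi(o)^T\theta$.

> **Algorithm 1 (ε-greedy SARSA).** Start from any $(\theta_1,O_1)$. For $t=1,2,\dots$:
> 1. Observe $X_{t+1}$ and the reward.
> 2. Draw $A_{t+1}$ from $\pi_{u_{\theta_t}}(\cdot|X_{t+1})$.
> 3. Set $\theta_{t+1}=\theta_t+\alpha_tg_t$, where $g_t=\phi(O_t)\big(\Delta_{\theta_t}(O_t,O_{t+1})+\sigma W_t\big)$.

The step sizes are nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Let $\mathcal F_t$ be the history up to $(\theta_t,O_t)$. Then $\mathbb E[g_t|\mathcal F_t]=G(\theta_t,O_t)$, where
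$$G(\theta,o)=\phi(o)\sum_{x',a'}\mathsf P(x'|o)\,\pi_{u_\theta}(a'|x')\,\Delta_\theta(o,(x',a')).$$
The function $G$ is Lipschitz in $\theta$, because the greedy action enters only through the maximal value. Define $h_u(\theta)=\sum_o\mu_u(o)G(\theta,o)$ and
$$F(\theta)=\operatorname{conv}\big\{h_u(\theta):\ \theta\in\operatorname{cl}\{\theta':u_{\theta'}=u\}\big\},$$
$$H(\theta)=\operatorname{conv}\big\{h_u(\theta):\ u(x)\in T_\theta(x)\text{ for all }x\big\}.$$

The inclusion $\dot\theta\in F(\theta)$ is the one used in [7]. It mixes the rules produced by nearby parameters. The set $H(\theta)\supseteq F(\theta)$ allows ties to be broken separately in each state, even when no parameter does so.

Place $\theta_t$ at time $s_t=\sum_{k<t}\alpha_k$ and interpolate linearly to obtain $\hat\theta$. A *limit path* is a locally uniform limit of $\hat\theta(s_{t_n}+\cdot)$ with $t_n\to\infty$.

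**Theorem 1.** *Let $\sigma\ge0$.*

1. *Almost surely on $\{\sup_t\|\theta_t\|<\infty\}$, every sequence $t_n\to\infty$ has a subsequence that yields a limit path, and every limit path solves $\dot\theta\in H(\theta)$.*
2. *For Lebesgue-almost every table of features, $H(\theta)=F(\theta)$ for all $\theta\ne0$. If also $0\notin H(0)$, the two inclusions have the same solutions.*

The condition $0\notin H(0)$ holds, for example, when the mean rewards and one feature coordinate are positive. Part 2 does not cover state aggregation, where different states have identical features.

### 3.2 Finite-Sample Analysis

An inclusion need not single out a trajectory or a limit, so we now find the exact dynamics. In this subsection $\sigma>0$ and $\alpha_t=\alpha/t$.

Fix $\theta^*\in\mathbb R^N$ and write $T(x)=T_{\theta^*}(x)$. Let
$$\mathcal N=\operatorname{span}\{\phi(x,a)-\phi(x,b):x\in\mathcal X,\ a,b\in T(x)\},\qquad \mathcal L=\mathcal N^\perp,$$
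and let $\Pi$ be the orthogonal projection onto $\mathcal N$. The subspace $\mathcal L$ contains $\theta^*$ and is the set on which these ties persist.

For $z\in\mathcal N$, let $v_z(x)$ be the first maximizer of $\phi(x,a)^Tz$ over $a\in T(x)$. Then
$$u_\theta=v_{\Pi\theta}\ \text{ for }\theta\text{ near }\theta^*,\qquad v_{cz}=v_z\ \text{ for }c>0.\tag{1}$$

**Assumption 2 (attraction).** There is an inner product $\langle\cdot,\cdot\rangle_{\mathcal N}$ on $\mathcal N$ such that $\langle z,\Pi h_u(\theta^*)\rangle_{\mathcal N}<0$ whenever $z\ne0$ and $u(x)\in\arg\max_{a\in T(x)}\phi(x,a)^Tz$ for all $x$.

When $\dim\mathcal N=1$, this says that the mean updates on both sides point toward $\mathcal L$.

For a frozen $\theta$, the *auxiliary chain* $K_\theta$ moves from $(o,z)$ to $(o',z')$, where $o'=(x',a')$, by
$$x'\sim\mathsf P(\cdot|o),\qquad a'\sim\pi_{v_z}(\cdot|x'),\qquad z'=z+\Pi\phi(o)\big(\Delta_\theta(o,o')+\sigma W\big).\tag{2}$$
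The variable $z$ stands for $\Pi\theta_t/\alpha_t$. Let $\hat G(\theta,o,z)$ be the mean of $\phi(o)\Delta_\theta(o,o')$ under (2).

**Lemma 1.** *Under Assumption 2, for all $\theta$ in a neighborhood of $\theta^*$ the chain $K_\theta$ has a unique invariant law $\nu_\theta$. The field*
$$\bar g(\theta)=\int\hat G(\theta,o,z)\,d\nu_\theta(o,z)$$
*is Lipschitz and takes values in $\mathcal L$. For $\theta\in\mathcal L$ it belongs to $H(\theta)$.*

**Theorem 2.** *Under Assumption 2 there is $\eta>0$ such that the following statements hold almost surely.*

1. *A limit path that meets $\mathcal L$ inside the open ball $B(\theta^*,\eta)$ solves $\dot\theta=\bar g(\theta)$ from then until it leaves the ball.*
2. *On $\{\theta_t\to\theta^*\}$ we have $\bar g(\theta^*)=0$, and the empirical distribution of the pairs $O_t$ converges to the corresponding marginal of $\nu_{\theta^*}$.*

Conversely, stable zeros are limits of the algorithm.

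**Theorem 3.** *Let Assumption 2 hold and let $\bar g(\theta^*)=0$. Suppose that, for some inner product on $\mathcal L$ and some $w>0$,*
$$\langle y,\bar g(\theta^*+y)\rangle_{\mathcal L}\le-w\|y\|_{\mathcal L}^2\quad\text{for all small }y\in\mathcal L.\tag{3}$$
*Let $\alpha>1/(2w)$. Then there are $\eta_1,C,t_*>0$ with the following property. From any state $(\theta_{t_0},O_{t_0})$ with $t_0\ge t_*$ and $\|\theta_{t_0}-\theta^*\|\le\eta_1$, with probability at least $1-t_0^{-2}$,*
$$\|\theta_t-\theta^*\|^2\le C\,\frac{t_0\|\theta_{t_0}-\theta^*\|^2+\log^2t}{t}\quad\text{for all }t\ge t_0,$$
*and $\|\Pi\theta_t\|\le C(\log t)/t$ for all $t\ge2t_0$.*

In the simplest case the hypotheses can be checked from expected updates. Suppose the only tie is between two actions with different features at one state. Let $e$ span $\mathcal N$, and put $h_\pm=h_{v_{\pm e}}$ and $d_\pm=e^Th_\pm$. Assumption 2 reads $d_+<0<d_-$ at $\theta^*$. The segment $H(\theta)$ then meets $\mathcal L$ in one point, so Lemma 1 gives
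$$\bar g=\frac{d_+h_--d_-h_+}{d_+-d_-}\quad\text{on }\mathcal L\text{ near }\theta^*.$$
This is Filippov's sliding field, and Theorem 3 supplies a rate for it. Section 4 shows that the formula can fail when several states tie together.

On a hyperplane, attraction is necessary for chattering, up to the strictness of the inequalities.

**Lemma 2.** *Let $\mathcal N$ be spanned by a unit vector $e$, and suppose $e^Th_{v_e}(\theta^*)>0$. Almost surely on $\{\theta_t\to\theta^*\}$, the greedy rule equals $v_{-e}$ for all large $t$.*

### 3.3 Outline of Technical Proof of Theorem 3

Freezing the policy for $\tau$ steps would cause an error of order one, because the true policy switches during those steps. The proof keeps the switching and freezes everything else. Full details are in the supplementary materials.

*Proof sketch.*

**Step 1. Confinement.** Let $Z_t=\Pi\theta_t/\alpha_t$. When $Z_t$ is large, its direction changes slowly. Every intended action is then nearly greedy for that direction. We regard these actions as the action sets of an MDP. Its average-reward optimality equation gives an inward drift, however the algorithm switches among them. Hence $Z_t$ has bounded exponential moments after a transient.

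**Step 2. Ergodicity.** The same drift holds for $K_\theta$. Exploration and reward noise provide a minorization, so $K_\theta$ is geometrically ergodic, uniformly in $\theta$.

**Step 3. Bias.** By (1), SARSA and $K_{\theta_m}$ draw the next pair from the same law whenever they are at the same $(o,z)$. They differ only in the mean and scale of a Gaussian increment. Over $\tau$ steps from time $m$, this costs $O(\tau^2/m)$ in total variation. Taking $\tau$ of order $\log t$ bounds the partial sums of $g_k-\bar g(\theta_k)$ by $O(\sqrt t\log t)$, apart from the transient.

**Step 4. Recursion.** Summation by parts removes these errors from the update, and (3) contracts what remains. ∎

## 4 Fitted SARSA and a Counterexample

In the fitted SARSA algorithm of [27], the policy is held fixed for several updates. We consider growing holding periods. Choose deterministic times $t_i$ with
$$t_{i+1}-t_i\to\infty,\qquad \alpha_{t_i}(t_{i+1}-t_i)\to0,$$
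and draw $A_t$ with the rule $u_{\theta_{t_i}}$ for $t_i<t\le t_{i+1}$. Step 3 of Algorithm 1 is unchanged.

**Theorem 4.** *For this fitted algorithm, part 1 of Theorem 1 holds with $F$ in place of $H$, for all features.*

Under the Lipschitz assumptions of [27], the length of the holding period does not affect the limit. For ε-greedy policies it does, as the following example shows.

Fix an even $\ell\ge2$ and a sign $c\in\{-1,1\}$. A state consists of a phase and a record $\omega\in\{-1,1\}^\ell$ of the last $\ell$ decisions. Let $\operatorname{alt}(\omega)$ be 1 if the entries of $\omega$ alternate, and 0 otherwise.

| Phase | Actions | Feature | Mean reward | Next phase |
|---|---|---|---|---|
| decision | $a=\pm1$ | $(a,0)$ | $-1$ | idle, with $a$ added to the record |
| idle | one | $(0,0)$ | $1/2$ | idle or payoff, each with probability $1/2$ |
| payoff | one | $(0,1)$ | $4c\operatorname{alt}(\omega)$ | decision |

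Ties go to $+1$, and Assumption 1 holds. The phases have frequencies $1/4,1/2,1/4$. The long-run average reward is therefore $cp$, where $p$ is the fraction of payoff visits with an alternating record.

Call a stationary policy *representable* if its action distribution depends on the state only through the features. This includes all ε-greedy and softmax policies, and arbitrary randomization.

**Theorem 5.** *In this MDP let $\gamma\in[0,1)$, $\varepsilon\in(0,1)$, $\sigma>0$, and $\alpha_t=\alpha/t$ with $\alpha>2$. Put $p_0=2\big(\frac\varepsilon2(1-\frac\varepsilon2)\big)^{\ell/2}$.*

1. *Every representable policy has average reward $cp$ with $0\le p\le2^{1-\ell}$. Every solution of $\dot\theta\in F(\theta)$ converges to $(0,4cp_0)$. So does fitted SARSA, almost surely.*
2. *From every initial condition, Algorithm 1 converges almost surely to $(0,4cp^*)$, and its average reward converges to $cp^*$. The number $p^*$ depends only on $(\ell,\varepsilon,\sigma)$ and satisfies*
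$$p^*\ge1-5\ell\sqrt{\varepsilon+\sigma},\qquad |p^*-p_0|\le2\ell/\sqrt\sigma .$$

Take $\ell$ large and then $\varepsilon$ and $\sigma$ small. Every representable policy earns nearly 0. With $c=1$, SARSA earns nearly 1, the most that any policy can earn with full knowledge of the state. With $c=-1$, it earns nearly $-1$, the least possible.

Thus the policies expressible by the features give neither an upper nor a lower bound on the reward of a chattering solution. Moreover, increasing $\sigma$ changes no expected update, yet it moves the limit toward $(0,4cp_0)$.

## 5 Discussion of the Assumptions

Theorems 1 and 4 allow deterministic rewards. Theorems 2 and 3 use Gaussian noise for the minorization and for the comparison of kernels. Lemma 1 is false without noise: in the example with $\sigma=0$ and $\theta\in\mathcal L$, the value of $z$ modulo 1 is conserved, so there are many invariant laws.

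Theorem 3 is local because ε-greedy SARSA can have several attractors [7]. Its constants depend on the instance, and we have not made them explicit. Assumption 2 is nearly necessary in codimension one, by Lemma 2. In higher codimension we prove only that it is sufficient. Sutton's question also concerns eligibility traces, which we do not treat.

Theorems 1–4 and Lemmas 1–2 hold for ε-greedy Q-learning with the same proofs. One replaces $\phi(o')^T\theta$ in $\Delta_\theta$ by $\max_b\phi(x',b)^T\theta$, which is again Lipschitz in $\theta$.

## 6 Conclusion

We characterized the chattering solutions of online ε-greedy SARSA on attracting sets of ties, and gave a finite-sample bound for the stable ones. They are determined by the stationary law of a chain that tracks the action-value gaps on the scale of the step size. The known differential inclusion is correct for generic features away from the origin, and for policies held fixed over growing periods. With shared features it can miss both the limit and the reward of the online algorithm.

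# Supplementary Materials

The constant $C$ may change from line to line and never depends on time. We use three standard results. The first two concern a finite MDP in which every stationary policy is irreducible [19, Chapter 8].

- **(P1)** A distribution on state-action pairs that satisfies the balance equations is a convex combination of the stationary laws of deterministic policies.
- **(P2)** For a reward $R$, let $J$ be the largest average reward of a deterministic policy. The bias $\psi$ of some deterministic policy satisfies $R(x,b)+\sum_yP(y|x,b)\psi(y)\le J+\psi(x)$ for all $(x,b)$.
- **(P3)** Harris' theorem [15]. Suppose a kernel satisfies $PV\le\gamma_0V+b_0$ with $V\ge1$ and $\gamma_0<1$. Suppose also that $P(y,\cdot)\ge\beta_0\chi$ on $\{V\le R_0\}$, for a probability measure $\chi$, some $\beta_0>0$ and some $R_0>2b_0/(1-\gamma_0)$. Then $P$ has a unique invariant law $\nu$. Moreover $\nu(V)\le C$, and $|P^jf-\nu(f)|\le C\rho^jV$ for $|f|\le1$. The constants $C$ and $\rho<1$ depend only on $\gamma_0,b_0,\beta_0,R_0$.

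We apply (P1) and (P2) to MDPs whose actions are intended actions, executed ε-greedily. Assumption 1 makes all their stationary policies irreducible.

Assumption 1 also has the following consequence.

- **(P4)** Fix a pair $o_*$. For every large $n'$ and every $o_0$, there is a path $o_0,\dots,o_{n'}=o_*$ that has positive probability under the uniform policy and visits every pair before its last step. Each action is always chosen with probability at least $\varepsilon/|\mathcal A(x)|$. Hence, for any of our processes, the joint density of this path and of $(W_0,\dots,W_{n'-1})$ is at least a positive constant times the standard Gaussian density.

## A Useful Lemmas for the Proofs of Theorems 2 and 3

Assumption 2 holds in this section. The function $\hat G$ is Lipschitz in $\theta$, locally bounded uniformly in $z$, and invariant under positive scaling of $z$. For $\theta\in\mathcal L$ near $\theta^*$, the greedy sets are exactly $T(x)$, so
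$$\hat G(\theta,o,z)=G(\theta,o).\tag{4}$$
If $\mathcal N=\{0\}$, the statements about $z$ below are trivial.

Call a process $(O_j,Z_j)_{j\le n}$ *$\eta_0$-admissible* if it draws pairs as in (2) and
$$Z_{j+1}=Z_j+\kappa_j\Pi\phi(O_j)\big(\Delta_{\vartheta_j}(O_j,O_{j+1})+\sigma W_j\big).$$
Here $\vartheta_j$ is adapted with $\|\vartheta_j-\theta^*\|\le\eta_0$, and $\kappa_j\in[1-\eta_0,1]$ is deterministic.

**Lemma 3.** *There are $n,\eta_0,\lambda>0$ such that, with $V(z)=\exp(\lambda\|z\|_{\mathcal N})$, every $\eta_0$-admissible process started at $(o,z)$ satisfies*
$$\mathbb EV(Z_n)\le e^{-\lambda/2}V(z)+C.$$

*Proof.* For $\|e\|_{\mathcal N}=1$ and $c_0>0$, let
$$T^e(x)=\Big\{b\in T(x):\phi(x,b)^Te\ge\max_{a\in T(x)}\phi(x,a)^Te-c_0\Big\}.$$
If $c_0$ is small enough, then $\langle e,\Pi h_u(\theta^*)\rangle_{\mathcal N}\le-c_0$ for all such $e$ and all rules with $u(x)\in T^e(x)$. Otherwise, let $c_0\to0$ and pass to a subsequence along which $e$ converges and $u$ is fixed. The limit contradicts Assumption 2.

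Consider the MDP with intended actions $T^e(x)$ in which a realized pair $o$ earns $\langle e,\Pi G(\theta^*,o)\rangle_{\mathcal N}$. Its optimal average reward is at most $-c_0$. The bias in (P2) is bounded uniformly in $e$, since it is linear in the reward and there are finitely many rules.

Take $z\ne0$ and $e=z/\|z\|_{\mathcal N}$. If $\|Z_j-z\|\le c_0\|z\|_{\mathcal N}/2$, then $v_{Z_j}(x)\in T^e(x)$ for all $x$. Let $q(z)$ be the probability that this norm bound fails for some $j\le n$. We have
$$\max_{j\le n}\|Z_j-z\|_{\mathcal N}\le\Xi:=C\Big(n+\sum_{j<n}|W_j|\Big).$$
So, for fixed $n$, $q(z)\to0$ as $\|z\|\to\infty$, uniformly over admissible processes.

By (4), the conditional mean of $Z_{j+1}-Z_j$ is $\Pi G(\theta^*,O_j)+O(\eta_0)$. Sum the inequality in (P2) along the trajectory. The initial pair, and each step with an intended action outside $T^e$, cost at most a constant. This gives
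$$\mathbb E\langle e,Z_n-z\rangle_{\mathcal N}\le-c_0n+C_0+C_0n\big(\eta_0+q(z)\big),$$
with $C_0$ independent of $n$. Choose $n$ with $c_0n\ge C_0+3$. Then choose $\eta_0\le1/2$ so that $C_0n\eta_0\le1$ and (1) holds within distance $\eta_0$ of $\theta^*$.

Put $\xi=\|Z_n\|_{\mathcal N}-\|z\|_{\mathcal N}$. Since
$$\xi\le\langle e,Z_n-z\rangle_{\mathcal N}+\frac{\Xi^2}{2\|z\|_{\mathcal N}},$$
we obtain $\mathbb E\xi\le-1$ outside a bounded set of $z$. Also $|\xi|\le\Xi$. For such $z$ and small $\lambda$,
$$\mathbb Ee^{\lambda\xi}\le1-\lambda+\lambda^2\,\mathbb E[\Xi^2e^{\Xi}]\le e^{-\lambda/2}.$$
On the bounded set, $\mathbb EV(Z_n)\le C$. ∎

**Proof of Lemma 1.** Let $\|\theta-\theta^*\|\le\eta_0$, and take $n'$ in (P4) to be a multiple of $n$. Lemma 3 gives the drift condition of (P3) for $K_\theta^{n'}$.

Along the path in (P4),
$$Z_{n'}=z+\sum_{j<n'}\Pi\phi(o_j)\big(\Delta_\theta(o_j,o_{j+1})+\sigma W_j\big).$$
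The vectors $\Pi\phi(o_j)$ span $\mathcal N$. Under standard Gaussian noise this expression is therefore a nondegenerate Gaussian vector in $\mathcal N$. Its density is bounded below on the unit ball, uniformly in $\theta$ and in $z$ from any bounded set. This is the minorization in (P3).

Hence $K_\theta^{n'}$ has a unique invariant law $\nu_\theta$. Since $\nu_\theta K_\theta$ is also invariant for $K_\theta^{n'}$, the law $\nu_\theta$ is the unique invariant law of $K_\theta$. Uniformly in $\theta$, for some $\rho<1$,
$$\nu_\theta(V)\le C,\qquad|K_\theta^jf-\nu_\theta(f)|\le C\rho^jV\quad\text{for }|f|\le1.\tag{5}$$

Let $p_\sigma$ be the $N(0,\sigma^2)$ density. For bounded $d,d'$ and fixed $C'$,
$$\int|p_\sigma(y-d)-p_\sigma(y-d')|\,e^{C'|y|}\,dy\le C|d-d'|.$$
It follows that $|(K_{\theta'}-K_\theta)f|\le C\|\theta-\theta'\|V$ whenever $|f|\le V$. For $|f|\le1$, put $\hat f=\sum_{j\ge0}(K_\theta^jf-\nu_\theta(f))$, so that $|\hat f|\le CV$. Then
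$$|\nu_{\theta'}(f)-\nu_\theta(f)|=\big|\nu_{\theta'}\big((K_{\theta'}-K_\theta)\hat f\big)\big|\le C\|\theta-\theta'\|.\tag{6}$$
Thus $\bar g$ is Lipschitz.

In stationarity $z$ is integrable and $z'-z$ has mean zero. This says that $\Pi\bar g(\theta)=0$.

Finally, the stationary law of the state and intended action $(x',v_z(x'))$ satisfies the balance equations and uses only actions in $T(x')$. By (P1) and (4), $\bar g(\theta)\in H(\theta)$ for $\theta\in\mathcal L$. ∎

**Localization.** Fix any sufficiently small $\eta\le\eta_0/2$. Start at a large time $t_0$ with $\|\theta_{t_0}-\theta^*\|<\eta$, and let $\zeta$ be the first later time with $\|\theta_t-\theta^*\|\ge\eta$.

Let $\vartheta_t$ be the projection of $\theta_t$ onto the closed ball of radius $\eta$ about $\theta^*$. Modify Algorithm 1 by using $\Delta_{\vartheta_t}$ and the rule $v_{\Pi\theta_t}$. By (1), this process agrees with SARSA up to and including time $\zeta$. We work with it in the next two lemmas. With $Z_t=\Pi\theta_t/\alpha_t$, it satisfies
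$$\mathbb E[g_t|\mathcal F_t]=\hat G(\vartheta_t,O_t,Z_t),\qquad\|g_t\|\le C(1+|W_t|).$$

Let $f(\theta,o,z)$ be a coordinate of $\hat G$ or the indicator of a pair. Put $\bar f(\theta)=\nu_\theta(f(\theta,\cdot))$ and
$$e_k=f(\vartheta_k,O_k,Z_k)-\bar f(\vartheta_k).$$
The next lemma is the counterpart of the auxiliary-chain comparison in [27].

**Lemma 4.** *For $m\ge t_0$ and $\tau\ge1$,*
$$\big|\mathbb E[e_{m+\tau}|\mathcal F_m]\big|\le C\tau^2/m+C\rho^\tau V(Z_m).$$

*Proof.* The $e_k$ are bounded, so we may assume $\tau\le m$. All expectations are conditional on $\mathcal F_m$. We have
$$\mathbb E\|\vartheta_{m+j}-\vartheta_m\|\le Cj/m.$$
By (6), replacing $\vartheta_{m+\tau}$ with $\vartheta_m$ in both terms of $e_{m+\tau}$ costs at most $C\tau/m$.

Write $K=K_{\vartheta_m}$, $f_0=f(\vartheta_m,\cdot)$ and $Y_j=(O_{m+j},\Pi\theta_{m+j}/\alpha_m)$. Scale invariance gives $f_0(O_{m+\tau},Z_{m+\tau})=f_0(Y_\tau)$.

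Given $\mathcal F_{m+j}$, the next pair $o'$ has the same law as under $K(Y_j,\cdot)$. Given also $o'$, the second coordinate of $Y_j$ moves by $\Pi\phi(o)$ times a scalar, where $o=O_{m+j}$. With $\kappa_j=m/(m+j)\in[1/2,1]$, this scalar has the following laws for the process and for $K$, respectively:
$$N\big(\kappa_j\Delta_{\vartheta_{m+j}}(o,o'),\ \kappa_j^2\sigma^2\big),\qquad N\big(\Delta_{\vartheta_m}(o,o'),\ \sigma^2\big).$$
Their total variation distance is at most $C(j/m+\|\vartheta_{m+j}-\vartheta_m\|)$. Therefore
$$\big|\mathbb Ef_0(Y_\tau)-K^\tau f_0(Y_0)\big|\le\sum_{j<\tau}\Big|\mathbb E\big[K^{\tau-j-1}f_0(Y_{j+1})-K^{\tau-j}f_0(Y_j)\big]\Big|\le\frac{C\tau^2}{m}.$$
Now apply (5) to $K^\tau f_0(Y_0)$. ∎

**Lemma 5.** *Put $D_0=\|\Pi\theta_{t_0}\|$ and $t_1=t_0+\lceil C_1t_0D_0\rceil$, for a suitable constant $C_1$. With conditional probability at least $1-Ct_0^{-3}$,*
$$\|\Pi\theta_t\|\le C(\log t)/t\qquad(t_1\le t<\zeta),\tag{7}$$
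$$\Big|\sum_{k=t_0}^{t-1}e_k\Big|+\|S_t\|\le C\big(t_0D_0+\sqrt t\log t\big)\qquad(t_0\le t\le\zeta),\tag{8}$$
*where $S_t=\sum_{k=t_0}^{t-1}(g_k-\bar g(\theta_k))$. The bound (8) holds simultaneously for all the finitely many choices of $f$.*

*Proof.* For large $m$, the process $(O_{m+j},\Pi\theta_{m+j}/\alpha_m)_{j\le n}$ is $\eta_0$-admissible. On $\{m+j<\zeta\}$ with $j\le n$, changing the divisor from $\alpha_m$ to $\alpha_{m+j}$ adds at most $C\eta n/\alpha$ to the norm. Take $\eta$ small enough that this is at most $1/4$. Lemma 3 then gives
$$\mathbb E[V(Z_{m+n});\,m+n<\zeta]\le e^{-\lambda/4}\,\mathbb E[V(Z_m);\,m<\zeta]+C.$$
For $j<n$ we also have $\mathbb E[V(Z_{t_0+j});\,t_0+j<\zeta]\le CV(Z_{t_0})$. Iterating,
$$\mathbb E[V(Z_t);\,t<\zeta]\le C\exp\Big(\lambda\|Z_{t_0}\|_{\mathcal N}-\frac{\lambda(t-t_0)}{4n}\Big)+C.$$
Since $\|Z_{t_0}\|_{\mathcal N}\le Ct_0D_0$, the right side is bounded for $t\ge t_1$ if $C_1$ is large. By Markov's inequality, outside an event of probability $Ct_0^{-3}$,
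$$V(Z_t)\le t^4\qquad(t_1\le t<\zeta).\tag{9}$$
This proves (7).

Fix $t$ and let $\tau=\lceil5\log t/\log(1/\rho)\rceil$. The terms $e_k$ with $k<t_1+\tau$ contribute at most $C(t_0D_0+\tau)$. Write each remaining term as
$$e_k=\mathbb E[e_k|\mathcal F_{k-\tau}]+\big(e_k-\mathbb E[e_k|\mathcal F_{k-\tau}]\big).$$

If $t\le\zeta$ and (9) holds, Lemma 4 bounds the sum of the first parts by $C\log^3t$.

Group the second parts by $k$ modulo $\tau$. This gives $\tau$ martingales, each with at most $t/\tau+1$ bounded increments. By Azuma's inequality, their total is at most $C\sqrt{t\tau\log t}\le C\sqrt t\log t$, except with probability $t^{-4}$.

Finally, $g_k-\hat G(\vartheta_k,O_k,Z_k)$ is a martingale difference sequence with a uniform conditional sub-Gaussian bound. Its sum is at most $C\sqrt{t\log t}$ in norm, except with probability $t^{-4}$. A union bound over $t\ge t_0$ proves (8). ∎

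## B Proof of Theorem 2

Summation by parts gives
$$\sum_{k=t_0}^{t-1}\alpha_k\big(g_k-\bar g(\theta_k)\big)=\alpha_tS_t+\sum_{k=t_0}^{t-1}(\alpha_k-\alpha_{k+1})S_{k+1}.$$
So (8) implies, for $t_0\le t\le\zeta$,
$$\Big\|\theta_t-\theta_{t_0}-\sum_{k=t_0}^{t-1}\alpha_k\bar g(\theta_k)\Big\|\le C\Big(D_0+\frac{\log t_0}{\sqrt{t_0}}\Big).\tag{10}$$

The failure probabilities in Lemma 5 are summable in $t_0$. Almost surely, therefore, (8) and (10) hold for every large $t_0$ at which $\theta_{t_0}\in B(\theta^*,\eta)$.

Suppose a limit path meets $\mathcal L$ inside this ball. Apply (10) at the corresponding sequence of times $t_0\to\infty$. Along this sequence $D_0\to0$, so the right side vanishes. The limit of (10) is the integral form of $\dot\theta=\bar g(\theta)$, valid until the path leaves the ball. This proves part 1.

If $\theta_t\to\theta^*$, the constant path $\theta^*$ is a limit path, so $\bar g(\theta^*)=0$. Also $\zeta=\infty$ for all large $t_0$. Take $f$ to be the indicator of a pair, divide (8) by $t$, and use (6). This gives the limiting frequencies. ∎

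## C Proof of Theorem 3

Take $\eta$ small enough that (3) holds for $\|y\|\le2\eta$. Work on the event of Lemma 5, whose probability is at least $1-t_0^{-2}$ for large $t_0$. Put
$$D=\|\theta_{t_0}-\theta^*\|\ge D_0,\qquad b_t=\frac{D\sqrt{t_0}+\log t}{\sqrt t}.$$
For large $t_0$ the sequence $b_t$ is decreasing and satisfies $b_{t+1}\ge(1-\frac1{2t})b_t$. By the choice of $\eta_1$ and $t_*$, we can ensure $t_1\le2t_0$ and make $b_{t_0}$ as small as needed.

*Normal component.* Since $\Pi\bar g=0$, (10) gives
$$\|\Pi\theta_t\|\le Cb_{t_0}\qquad(t_0\le t\le\zeta).\tag{11}$$
Using (11) before time $2t_0$ and (7) afterwards, we get $\|\Pi\theta_t\|\le Cb_t$ for $t<\zeta$.

*Tangential component.* By (8), $\alpha_t\|S_t\|\le Cb_t$ for $t\le\zeta$. Define
$$y_t=(I-\Pi)(\theta_t-\theta^*-\alpha_tS_t)\in\mathcal L.$$
For $t<\zeta$ we have $\|\theta_t-\theta^*-y_t\|\le Cb_t$, and hence $\|y_t\|\le2\eta$. The update gives
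$$y_{t+1}=y_t+\alpha_t\bar g(\theta_t)+(\alpha_t-\alpha_{t+1})(I-\Pi)S_{t+1}.$$

Fix $\beta\in(1/2,\alpha w)$. By (3) and the Lipschitz property of $\bar g$, for large $t$,
$$\|y+\alpha_t\bar g(\theta^*+y)\|_{\mathcal L}^2\le(1-2w\alpha_t+C\alpha_t^2)\|y\|_{\mathcal L}^2\le(1-\beta/t)^2\|y\|_{\mathcal L}^2.$$
Consequently
$$\|y_{t+1}\|_{\mathcal L}\le(1-\beta/t)\|y_t\|_{\mathcal L}+Cb_t/t\qquad(t<\zeta).$$
Choose a constant $C'\ge C/(\beta-\frac12)$ large enough that $\|y_{t_0}\|_{\mathcal L}\le C'b_{t_0}$. Induction gives $\|y_t\|_{\mathcal L}\le C'b_t$ for all $t\le\zeta$.

If $\zeta$ were finite, this bound together with (8) and (11) would give $\|\theta_\zeta-\theta^*\|\le Cb_{t_0}<\eta$, a contradiction. Thus $\zeta=\infty$ and $\|\theta_t-\theta^*\|\le Cb_t$ for all $t\ge t_0$. Squaring proves the first bound, and the second is (7). ∎

## D Proof of Lemma 2

Let $d=e^Th_{v_e}(\theta^*)>0$. Identity (4) does not use Assumption 2. Choose a closed ball $B$ about $\theta^*$ on which (1) holds and
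$$\|\hat G(\theta,o,z)-G(\theta^*,o)\|\le d/2.$$

From time $m$, consider the process that always uses the rule $v_e$ and evaluates $\Delta$ at the projection of its parameter onto $B$. The Poisson equation of the finite chain $\pi_{v_e}$ gives
$$\sum_{k=m}^{m+j-1}e^Tg_k\ge jd/2-C+M_j,$$
where $M$ is a martingale with bounded conditional variances. By the Hájek–Rényi inequality,
$$\mathbb P\big(|M_j|\ge R+jd/4\text{ for some }j\big)\le\sum_{j\ge1}\frac{C}{(R+jd/4)^2}\le\frac12$$
for large $R$. So there is a constant $R_1$ such that, with probability at least $1/2$, all partial sums of $e^Tg_k-d/4$ exceed $-R_1$. On that event, summation by parts gives
$$e^T\theta_t>e^T\theta_m-\alpha_mR_1+\frac d4\sum_{k=m}^{t-1}\alpha_k.$$
If $e^T\theta_m\ge\alpha_mR_1$, then $e^T\theta_t$ stays positive and tends to infinity. SARSA agrees with this process until it leaves $B$, so it does leave $B$.

Now suppose only that $e^T\theta_m\ge0$. Some pair has $e^T\phi(o)\ne0$. By (P4), with probability bounded below, the next $n'$ steps visit every pair, and each noise variable is large with the sign of the corresponding $e^T\phi(o_j)$. On that event, either SARSA leaves $B$ or $e^T\theta_{m+n'}\ge\alpha_{m+n'}R_1$.

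Let $E_M$ be the event that $\theta_t\notin B$ for some $t\ge M$. We have shown that $\mathbb P(E_M|\mathcal F_m)\ge c_1>0$ whenever $m\ge M$ and $e^T\theta_m\ge0$. On $\{\theta_t\to\theta^*\}$, some $E_M$ fails. By Lévy's zero-one law, $\mathbb P(E_M|\mathcal F_m)\to0$ there. Hence $e^T\theta_m<0$ for all large $m$, and the greedy rule is $v_{-e}$. ∎

## E Proofs of Theorems 1 and 4

Let $U_t$ be the rule used to draw $A_t$. On the event that the iterates are bounded, the following series converge almost surely for all $x,y,a,u$:
$$\sum_t\alpha_t\big(g_t-\mathbb E[g_t|\mathcal F_t]\big),$$
$$\sum_t\alpha_t\big(\mathbf 1\{O_t=(x,a)\}-\mathbf 1\{X_t=x\}\pi_{U_t}(a|x)\big),$$
$$\sum_t\alpha_t\mathbf 1\{U_t=u\}\big(\mathbf 1\{X_{t+1}=y\}-\mathsf P_u(X_t,y)\big).$$
Each is a martingale whose conditional variances have a finite sum on that event. For the last two, condition on the history just before $A_t$ is drawn.

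The first series and the Arzelà–Ascoli theorem give subsequential limit paths, all of them Lipschitz.

In both algorithms, $U_{t+1}$ is the greedy rule of a parameter at distance $o(1)$ from $\theta_t$. For the fitted algorithm this uses $\alpha_{t_i}(t_{i+1}-t_i)\to0$. Its intended actions are thus within $o(1)$ of maximal, and $\mathbb E[g_t|\mathcal F_t]=G(\theta_t,O_t)+o(1)$.

Fix a limit path $\theta(\cdot)$. Regard $\mathbf 1\{X_t=x,U_t=u\}$ as a step function of interpolated time. Along a subsequence, its shifts converge weak-* in $L^\infty$ to a function $\xi_s(x,u)$. For almost every $s$, $\xi_s$ is a probability distribution, and it charges only rules with $\theta(s)\in\operatorname{cl}\{\theta':u_{\theta'}=u\}$. The first two series give
$$\dot\theta(s)=\sum_{x,u,a}\xi_s(x,u)\,\pi_u(a|x)\,G(\theta(s),(x,a)).\tag{12}$$

**Theorem 1, part 1.** Since $\alpha_t$ decreases to zero, the series $\sum_t\alpha_t(\mathbf 1\{X_{t+1}=y\}-\mathbf 1\{X_t=y\})$ converges. Combining this with the third series summed over $u$ gives, for almost every $s$,
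$$\sum_{x,u}\xi_s(x,u)\mathsf P_u(x,y)=\sum_u\xi_s(y,u).$$
So the law of $(x,u(x))$ under $\xi_s$ satisfies the balance equations of the MDP with intended actions $T_{\theta(s)}(x)$. By (P1) and (12), $\dot\theta(s)\in H(\theta(s))$.

**Theorem 4.** Over any part of the $i$-th holding period, the sum of
$$\alpha_t\mathbf 1\{U_t=u\}\big(\mathbf 1\{X_{t+1}=y\}-\mathbf 1\{X_t=y\}\big)$$
is at most $\alpha_{t_i}$ in absolute value, by summation by parts. Also
$$\alpha_{t_i}\le\frac{s_{t_i}-s_{t_{i-1}}}{t_i-t_{i-1}}.$$
The total over a bounded interval of interpolated time therefore tends to zero. The third series now shows that $\xi_s(\cdot,u)$ is invariant for $\mathsf P_u$, separately for each $u$. Hence (12) is a convex combination of the $h_u(\theta(s))$ that define $F(\theta(s))$.

**Theorem 1, part 2.** For each rule $u$, consider the vectors $\phi(x,u(x))-\phi(x,a)$ with $a\ne u(x)$. This family is a surjective linear image of the feature table. So for almost every table, and every $u$, any $N$ or fewer of these vectors are linearly independent.

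Let $\theta\ne0$, and let $u(x)\in T_\theta(x)$ for all $x$. The vectors that correspond to ties lie in $\theta^\perp$. There are thus at most $N-1$ of them, and they are independent. Some vector $y$ has positive inner product with all of them. For small $\kappa>0$, $u$ is the unique greedy rule at $\theta+\kappa y$. Therefore $H(\theta)=F(\theta)$.

An absolutely continuous path has derivative zero almost everywhere on the set where it vanishes. If $0\notin H(0)$, this set is null for every solution of $\dot\theta\in H(\theta)$. Such a path then also solves $\dot\theta\in F(\theta)$. ∎

## F Proof of Theorem 5

Write $\theta=(\theta^{(1)},\theta^{(2)})$. The first coordinate changes only at decision steps, and the second only at payoff steps:
$$\theta^{(1)}_{t+1}=(1-\alpha_t)\theta^{(1)}_t+\alpha_t(-A_t+\sigma A_tW_t),\tag{13}$$
$$\theta^{(2)}_{t+1}=(1-\alpha_t)\theta^{(2)}_t+\alpha_t\big(4c\operatorname{alt}(\omega_t)+\gamma A_{t+1}\theta^{(1)}_t+\sigma W_t\big).\tag{14}$$

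**Step 1. Representable policies and the inclusion.** A representable policy makes independent decisions, equal to $+1$ with some fixed probability $q$. The record alternates with probability $2(q(1-q))^{\ell/2}\le2^{1-\ell}$.

Parameters produce only the two constant rules. On their closed half-planes,
$$h_\pm(\theta)=\tfrac14\Big(\mp(1-\varepsilon)-\theta^{(1)},\ \ 4cp_0+\gamma(1-\varepsilon)|\theta^{(1)}|-\theta^{(2)}\Big).$$
Every solution of $\dot\theta\in F(\theta)$ reaches $\theta^{(1)}=0$ in finite time and stays there. It then converges to $(0,4cp_0)$. This convergence is uniform over bounded sets of initial points.

For the fitted algorithm, (13) and then (14) show that the iterates are almost surely bounded. Indeed, each is eventually an averaging recursion with a bounded input and a convergent noise series. Theorem 4 and the uniform convergence now give part 1.

**Step 2. The exact field.** At any point $(0,y)$, the space $\mathcal N$ is the first axis and Assumption 2 holds. Observed at decision steps, the auxiliary chain is
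$$Z_{k+1}=Z_k-a_k+\sigma W_k',\qquad a_k=s_k\chi_k,\qquad s_k=\operatorname{sign}Z_k.\tag{15}$$
Here the $W_k'$ are standard Gaussian, the $\chi_k$ are signs equal to $-1$ with probability $\varepsilon/2$, and all these variables are independent.

The chain does not depend on $y$. Let $p^*$ be its stationary probability that $\ell$ consecutive decisions alternate. Then
$$\bar g(0,y)=\big(0,\tfrac14(4cp^*-y)\big).$$
Theorem 3 applies at $\theta^*=(0,4cp^*)$ with $w=1/4$.

**Step 3. Global convergence.** The phase sequence is independent of the decisions and of the noise, so we may condition on it. At a decision step with $\alpha_t\le1$, the action has conditional mean $(1-\varepsilon)\operatorname{sign}\theta_t^{(1)}$. By (13),
$$\mathbb E\big(\theta^{(1)}_{t+1}\big)^2\le(1-\alpha_t)\,\mathbb E\big(\theta^{(1)}_t\big)^2+\alpha_t^2(1+\sigma^2).$$
The step sizes have infinite sum over each phase, almost surely. Hence $\theta^{(1)}_t\to0$ in probability.

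Fix a large $t_0$, and form a second run by resetting $\theta^{(2)}_{t_0}$ to $4cp^*$ while keeping the same randomness. By Theorem 3, the second run converges to $\theta^*$ with probability at least
$$\mathbb P\big(|\theta^{(1)}_{t_0}|\le\eta_1\big)-t_0^{-2}.$$
The second coordinate affects neither the actions nor the first coordinate. By (14), the difference between the two runs is multiplied by $1-\alpha_t$ at every payoff step, so it tends to zero. Letting $t_0\to\infty$ proves almost sure convergence of Algorithm 1. Theorem 2 then gives the average reward $cp^*$.

**Step 4. Small noise.** Let (15) be stationary. By (5), $Z_k$ is integrable. Put $\kappa=\sqrt{\varepsilon+\sigma}$. We may assume $\kappa\le1/2$, since otherwise the claimed bound is trivial.

Modulo 1, $Z_k$ is a Gaussian random walk on the circle, so its stationary law is uniform. Thus
$$\mathbb P\big(\big||Z_k|-1\big|\le\kappa\big)\le2\kappa.$$

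The function $f(z)=(|z|-1)_+$ is 1-Lipschitz and satisfies $f(z-\operatorname{sign}z)=(|z|-2)_+$. Also $\mathbb E|a_k-s_k|=\varepsilon$. The identity $\mathbb Ef(Z_{k+1})=\mathbb Ef(Z_k)$ therefore gives
$$\mathbb E\min\{(|Z_k|-1)_+,1\}\le\varepsilon+\sigma=\kappa^2.$$
Hence $\mathbb P(|Z_k|>1+\kappa)\le\kappa$. In addition, $\mathbb P(\sigma|W_k'|\ge\kappa)\le\kappa$.

If $|Z_k|<1-\kappa$, $\sigma|W_k'|<\kappa$ and $\chi_k=\chi_{k+1}=1$, then $a_{k+1}=-a_k$. So
$$\mathbb P(a_{k+1}=a_k)\le4\kappa+\varepsilon\le5\kappa.$$
A union bound over the record gives $p^*\ge1-5\ell\kappa$.

**Step 5. Large noise.** We have
$$|Z_{k+1}|=s_kZ_{k+1}+2|Z_{k+1}|\mathbf 1\{s_{k+1}\ne s_k\},\qquad\mathbb E[s_kZ_{k+1}]=\mathbb E|Z_k|-(1-\varepsilon).$$
By stationarity, $\mathbb E[|Z_{k+1}|;\,s_{k+1}\ne s_k]\le1/2$. The density of $Z_{k+1}$ is at most $1/(\sigma\sqrt{2\pi})$. Splitting at $|Z_{k+1}|=\sqrt\sigma$ gives
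$$\mathbb P(s_{k+1}\ne s_k)\le\frac{2\sqrt\sigma}{\sigma\sqrt{2\pi}}+\frac1{2\sqrt\sigma}\le\frac2{\sqrt\sigma}.$$

If $s_k$ is constant across the record, the decisions alternate exactly when the $\chi_k$ do. The $\chi_k$ alternate with probability $p_0$. Hence $|p^*-p_0|\le2\ell/\sqrt\sigma$. ∎
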